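# Balanced One-Side Sampling: The Optimal Error Rate for Subsampled Split Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based One-Side Sampling (GOSS) estimates the gain of a tree split from the instances with large gradients and $m$ further instances. Ke et al. bound its error by a term of order $m^{-1/2}$, for one fixed split and with high probability. Later importance samplers have the same rate. We determine the best possible rate. We give an unbiased sampler, *Balanced One-Side Sampling* (BOSS), with the same budget and the same gain estimator. With $s\le m$ features it replaces $m^{-1/2}$ by $\sqrt s/m$, for all splits at once and with probability one. A single sample can also serve every tree of depth $h\ge2$. The rate is then $s^{h/2}\ln^{h-1/2}(em/s^h)/m$ for $m\ge s^h$. For $m<s^h$ it is $\sqrt{\ln(es^h/m)/m}$ at every depth. We prove matching lower bounds for every choice of $m$ instances and nonnegative weights. The minimax error is thereby determined for all $m$ and all $s\ge h$, up to constants that depend only on $h$.

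## 1 Introduction

A gradient boosting decision tree (GBDT) is grown by comparing the gains of candidate splits. On large data sets these gains are often computed from a weighted subsample. The main theorem of the LightGBM paper [1, Theorem 3.2] bounds the resulting error for GOSS.

That theorem has three limitations. Its rate is $m^{-1/2}$. It concerns a split fixed before sampling, whereas the learner chooses nodes and splits by looking at the sample. It also has no matching lower bound. Later work [2, 3] changes the probability with which each instance is drawn, which cannot improve the rate (Proposition 4.1). This paper removes the three limitations with two results.

*Balanced One-Side Sampling.* We select instances jointly, so that their errors cancel on every region a tree can reach. For bounded gradients, error $\varepsilon$ at all splits of a node then needs $O(\sqrt s/\varepsilon)$ instances. Independent sampling needs order $1/\varepsilon^2$ for a single split. The new sampler also satisfies the bound of [1] up to an absolute constant, however many features there are.

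*A matching lower bound.* No weighted subsample has a better worst-case rate, including the logarithmic factors. This holds even if the subsample is chosen with unlimited computation and only well-balanced splits are tested.

Sec. 2 fixes notation and reviews earlier work. Sec. 3 presents the sampler, Sec. 4 the lower bounds, and Sec. 5 concludes. The longer proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Variance Gain and the GOSS Bound

The data are arbitrary instances $x_1,\dots,x_n\in\mathbb R^s$ with gradients $g_1,\dots,g_n\in\mathbb R$. A *weighted sample* is a nonzero vector $w\in[0,\infty)^n$, and its size is the number of nonzero entries. For $S\subseteq[n]$ put
$$G(S)=\sum_{i\in S}g_i,\qquad G_w(S)=\sum_{i\in S}w_ig_i,\qquad w(S)=\sum_{i\in S}w_i.$$
An *$h$-region* is a set of instances defined by at most $h$ conditions of the form $x_{ij}\le d$ or $x_{ij}>d$. An *$h$-split* divides an $(h-1)$-region into nonempty children $L,R$ by one more such condition. Thus 1-splits are splits of the root, and every split in a tree of depth $h$ is an $h$-split.

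**Definition 2.1** *The variance gain of a split and its two estimates are*
$$V=\frac1n\sum_{S\in\{L,R\}}\frac{G(S)^2}{|S|},\qquad \tilde V=\frac1n\sum_{S\in\{L,R\}}\frac{G_w(S)^2}{|S|},\qquad \hat V=\frac1{w([n])}\sum_{S\in\{L,R\}}\frac{G_w(S)^2}{w(S)},$$
*where $0/0=0$.*

At the root, $\tilde V$ is the estimator of [1, Eq. (1)]. The fixed-node setting of [1] is the case $h=1$, with the node taken as the data set. The estimator $\hat V$ uses the sample alone.

GOSS keeps the set $A$ of the $an$ instances with largest $|g_i|$. It draws $m=bn$ others uniformly and gives them weight $(1-a)/b$. Let
$$n_{\min}=\min(|L|,|R|),\qquad D=\max_{S\in\{L,R\}}\frac1{|S|}\sum_{i\in S}|g_i|.$$
Theorem 3.2 of [1] states that for a fixed 1-split, with probability at least $1-\delta$,
$$|\tilde V-V|\le 2D\eta_0+\frac{n}{n_{\min}}\eta_0^2,\qquad \eta_0=(1-a)\max_{i\notin A}|g_i|\sqrt{\frac{\ln(1/\delta)}m}.\tag{1}$$

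Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $h$.

### 2.2 Related Work

The closest results are those of Huang and Yi [2] and Ibragimov and Gusev [3]. The former sample independently with probabilities proportional to $|g_i|$, capped at one, and bound the error at a fixed split. The latter optimize the probabilities of independent sampling for an approximation of the mean squared error. Huang and Yi also give an unbiased quantile summary with error $O(1/m)$ for a single feature. Streaming algorithms for splits [4] minimize memory and may store arbitrary sketches, which is a different model.

Our sampler builds on discrepancy theory. Turning colorings into small samples is classical [5], and balanced sampling by a random walk appears in the cube method [6]. Repeated partial coloring of the lightest weights was used by Grønlund, Larsen and Mathiasen [7] to sparsify voting classifiers. Their rate has the same form as ours for $h=1$ and $m<s$; see also [8] for lower bounds of this form. The factor $\sqrt s$ for prefixes of $s$ permutations goes back to Spencer, Srinivasan and Tetali [9]. Our walk is a variant of that of Lovett and Meka [10].

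The exponent $h-\frac12$ is known from Tusnády's problem on $\pm1$ colorings for boxes in fixed dimension $h$. Nikolov [11] proved the upper bound, which was transferred to approximation of measures in [12]. Matching lower bounds were recently obtained by Wei in the plane, and by Wengiel and Lei in higher dimensions (see [13]). We need two further things: the sharp dependence on a growing number of features, and a lower bound against arbitrary weights.

For the latter we use the small ball theorem for the Brownian sheet [13, 14, 15]. We combine it with its link to the entropy of distribution functions, due to Blei, Gao and Li [16], and with a theorem of Rudelson and Vershynin [17].

## 3 Balanced One-Side Sampling

### 3.1 Algorithm Description

BOSS keeps a set $A$ with weight one. This may be the set kept by GOSS, or any other set, including the empty one. Put
$$M=\frac1n\sum_{i\notin A}|g_i|,\qquad \mu_i=1+\frac{|g_i|}M\quad(i\notin A),$$
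reading $g_i/M$ as $0$ if $M=0$. We call $w_i\mu_i$ the *mass* of instance $i$.

Each round takes the lighter half of the remaining instances and multiplies their weights by random factors in $[0,2]$. At least a quarter of these factors are zero. The factors are correlated so that every $h$-region keeps nearly the same weight and gradient sum.

---
**Algorithm 1:** Balanced One-Side Sampling

**Input:** data, gradients, kept set $A$, budget $m$, depth $h$.

Set $w\leftarrow(1,\dots,1)$ and $I\leftarrow[n]\setminus A$. While $|I|>m$:

1. Let $N=\lceil|I|/2\rceil$, and let $J$ consist of the $N$ members of $I$ of smallest mass.
2. Draw $\chi\in[-1,1]^J$ by Lemma A.2. Use the signals $\frac N{2n}(w_i)_{i\in J}$ and $\frac N{2n}(w_ig_i/M)_{i\in J}$, and the conserved vectors $(w_i)_{i\in J}$ and $(w_i\mu_i)_{i\in J}$.
3. Set $w_i\leftarrow w_i(1+\chi_i)$ for $i\in J$.
4. Remove from $I$ exactly $\lceil N/4\rceil$ indices with $\chi_i=-1$.

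**Output:** $w$.

---

### 3.2 Theoretical Analysis

**Definition 3.1** *Let $\alpha=0$ if $h=1$, and $\alpha=h-\frac12$ if $h\ge2$. Define*
$$\rho_h(s,m)=\begin{cases}\dfrac{s^{h/2}}m\,\ln^{\alpha}\dfrac{em}{s^h},& m\ge s^h,\\[3mm] \sqrt{\dfrac{\ln(es^h/m)}m},& m<s^h.\end{cases}$$

**Theorem 3.2** *Let $h\ge1$ and $m\ge400$. Algorithm 1 returns a weighted sample with $w_i=1$ on $A$, at most $m$ nonzero weights outside $A$, $w([n])=n$, and $\mathbb Ew_i=1$ for all $i$. For fixed $h$ it uses an expected polynomial number of real arithmetic operations.*

*(i) Let $\eta=C_hM\rho_h(s,m)$, where $C_h$ depends only on $h$. With probability one, all $h$-splits satisfy*
$$|\tilde V-V|\le4D\eta+\frac{2n}{n_{\min}}\eta^2,\tag{2}$$
$$|\hat V-V|\le6C_h\,\rho_h(s,m)\max_ig_i^2.\tag{3}$$

*(ii) Fix any $S\subseteq[n]$ and let $\sigma_S^2=\sum_{i\in S\setminus A}\min(g_i^2,M|g_i|)$. With probability at least $1-\delta$,*
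$$|G_w(S)-G(S)|\le C\left(\sigma_S\sqrt{\frac nm\ln\frac2\delta}+\frac{nM}m\ln\frac2\delta\right),$$
*where $C$ is an absolute constant.*

The proof is in Supplement A. We make four comments.

(1) *Comparison with GOSS.* For $h=1$ and $s\le m$, Ineq. (2) has the form of Ineq. (1) with $\eta=O(M\sqrt s/m)$. Here $M\le(1-a)\max_{i\notin A}|g_i|$. Ineq. (3) needs no balance condition on the split.

(2) *The old guarantee is retained.* We have $\sigma_S^2\le nM^2$. Conservation of mass also gives $|G_w(S)-G(S)|\le3nM$, which covers the case $\ln(4/\delta)>m$. So by (ii), any fixed split at any depth satisfies Ineq. (2) with $\eta=O(M\sqrt{\ln(4/\delta)/m})$, with probability $1-\delta$. This does not depend on $s$ or $h$.

(3) *Adaptively grown trees.* Part (i) applies to nodes chosen after seeing the sample. At every node of a depth-$h$ tree grown by maximizing $\hat V$, the chosen split has true gain within twice the right side of Ineq. (3) of the best candidate.

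(4) *Cost.* BOSS is more expensive to run than GOSS. With a preliminary importance sample, Ineq. (2) can be obtained for all $h$-splits with probability $1-\delta$, in expected time $O(n)+\mathrm{poly}(m,s,\ln(n/\delta))$ for fixed $h$. See the end of Supplement A.

The theorem also sharpens the discussion of generalization in [1]. There the distance to the population gain is bounded by the sampling error plus the error of the full data set. For bounded gradients and balanced splits, Ineq. (1) brings the sampling error down to order $n^{-1/2}$ only when $m$ is of order $n$. With BOSS, for $h=1$ and $s\le n$, a budget of order $\sqrt{sn}$ suffices.

## 4 Limits of Weighted Sampling

We first show that the faster rate requires a different sampler.

**Proposition 4.1** *Let $n$ be even, $|A|\le n/4$ and $m\le n/8$. There is a data set with one feature, gradients in $\{0,1\}$ and a split with $|L|=|R|$, on which GOSS has $\mathbb E(\tilde V-V)^2\ge1/(32m)$. The same holds for any independent nonnegative weights of mean one with at most $m$ nonzero weights outside $A$ in expectation.*

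*Proof:* Let the feature separate $n/2$ instances with gradient 1, forming $L$, from $n/2$ instances with gradient 0. Put $W=w(L)$. Then $|\tilde V-V|=|2W^2/n^2-1/2|\ge|W-n/2|/n$. It suffices to show $\operatorname{Var}W\ge n^2/(32m)$.

For independent weights, $\mathbb Ew_i^2\ge1/\mathbb P(w_i>0)$. With $n'=|L\setminus A|\ge n/4\ge2m$, Cauchy–Schwarz gives $\operatorname{Var}W\ge n'^2/m-n'\ge n^2/(32m)$.

For GOSS, let $n_c=n-|A|\ge3n/4$ and $\pi=n'/n_c\in[\frac13,\frac12]$. The hypergeometric variance formula gives
$$\operatorname{Var}W=\frac{n_c^2}m\,\pi(1-\pi)\,\frac{n_c-m}{n_c-1}\ge\frac{5n^2}{48m}.\qquad\square$$

This covers the sampling schemes of [2, 3]. On the same data BOSS has error $O(1/m)$. The next theorem applies to all samplers.

**Theorem 4.2** *For all $s\ge h\ge1$ and $m\ge1$ there is a data set with $s$ features and gradients in $\{0,1\}$ with the following property. For every weighted sample of size at most $m$, some $h$-split with $n_{\min}\ge n/10$ has*
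$$|\tilde V-V|\gtrsim\min\{1,\rho_h(s,m)\}.$$
*The same statement holds for $\hat V$.*

The proof is in Supplement B. The 2026 small ball results [13, 15] are needed only for the factor $\ln^\alpha(em/s^h)$ when $h\ge3$.

**Corollary 4.3** *For all $s\ge h\ge1$ and $m\ge1$,*
$$\sup_{\text{data},\ |g_i|\le1}\ \ \inf_{w\text{ of size}\le m}\ \ \max_{h\text{-splits}}|\hat V-V|\ \asymp\ \min\{1,\rho_h(s,m)\}.$$
*The same holds for $\tilde V$ when the maximum is over $h$-splits with $n_{\min}\ge n\min\{\rho_h(s,m),1/10\}$.*

*Proof:* Theorem 4.2 gives the lower bound. If $m\ge400$ and $\rho_h\le1$, the upper bound is Theorem 3.2 with $A=\emptyset$. Otherwise $\min\{1,\rho_h\}\ge1/400$, because $\rho_h\ge1/m$. A single instance of weight one then suffices, since its error is at most 1. $\square$

## 5 Conclusion

We have determined how accurately a weighted subsample can preserve the split gains of trees of a given depth. The Monte Carlo rate of GOSS can be beaten when $m$ is large compared with $s^h$, and in the worst case it cannot be beaten when $m\le s^h$. The optimal rate is attained by an unbiased polynomial-time sampler. Our results concern accuracy for a given sample size. We have not optimized the constants or run experiments, and we make no claim about training time. A sampler with these guarantees and the speed of GOSS remains to be found.

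# Supplementary Materials

## A Proof of Theorem 3.2

### A.1 A symmetric partial coloring

The first lemma is a version of the Lovett–Meka lemma [10]. We prove it because we need exact boundary values, mean zero and a subgaussian bound together.

**Lemma A.1** *Let finitely many $v_k\in\mathbb R^N$ and $\lambda_k\ge0$ satisfy $\sum_ke^{-\lambda_k^2}\le N/32$. In expected polynomial time one can draw a symmetrically distributed $\chi\in[-1,1]^N$ such that:*

- *at least $3N/4$ coordinates equal $\pm1$;*
- *$|\langle v_k,\chi\rangle|\le8\lambda_k\|v_k\|_2$ for all $k$;*
- *$\mathbb Ee^{\langle\theta,\chi\rangle}\le e^{32\|\theta\|_2^2}$ for all $\theta\in\mathbb R^N$.*

*Proof:* Discard any zero $v_k$. Let $\mathcal P$ be the polytope in $[-1,1]^N$ defined by the stated inequalities. Put $\gamma=(2N)^{-1/2}$, start at $y=0$, and take $64N$ steps of the following kind.

Let $U$ be the subspace orthogonal to the normals of all constraints tight at $y$, including those of the cube. Let $u$ be the sum of an orthonormal basis of $U$ with independent random signs. Let $\gamma'$ be the largest number in $[0,\gamma]$ for which both $y\pm\gamma'u$ lie in $\mathcal P$. Move to $y+\gamma'u$.

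Tight constraints stay tight, so $\dim U$ never increases. Each step is conditionally symmetric, and
$$\mathbb Ee^{\gamma'\langle\theta,u\rangle}=\mathbb E\cosh(\gamma'\langle\theta,u\rangle)\le\mathbb E\cosh(\gamma\langle\theta,u\rangle)\le e^{\gamma^2\|\theta\|_2^2/2}.$$
The endpoint $y$ therefore satisfies $\mathbb Ee^{\langle\theta,y\rangle}\le e^{16\|\theta\|_2^2}$. Constraint $k$ is tight at the end with probability at most $2e^{-\lambda_k^2}$. The expected number of such $k$ is at most $N/16$.

Call a step *short* if $\gamma'<\gamma$. In a short step, at least one of $y\pm\gamma'u$ meets a constraint whose normal is not orthogonal to $u$. So $\dim U$ drops with conditional probability at least $1/2$, and the expected number of short steps is at most $2N$.

Let $d_*$ be the final dimension of $U$. The steps are martingale differences and $\|u\|_2^2=\dim U\ge d_*$. Hence
$$N\ge\mathbb E\|y\|_2^2\ge\gamma^2\left(64N\,\mathbb Ed_*-2N^2\right)=32\,\mathbb Ed_*-N,$$
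so $\mathbb Ed_*\le N/16$.

The number of coordinates with $|y_i|<1$ is at most $d_*$ plus the number of tight constraints $k$. Its mean is at most $N/8$, so it is at most $N/4$ with probability at least $1/2$. Repeat the walk until this happens, and let $\chi$ be the endpoint times an independent random sign. Then
$$\mathbb Ee^{\langle\theta,\chi\rangle}\le1+2\,\mathbb E\left(\cosh\langle\theta,y\rangle-1\right)\le2e^{16\|\theta\|_2^2}-1\le e^{32\|\theta\|_2^2}.\qquad\square$$

### A.2 Balancing all regions

**Lemma A.2** *Take $N\ge192$ points in $\mathbb R^s$, two signals in $[-1,1]^N$, and two conserved vectors in $\mathbb R^N$. For fixed $h$, one can draw in expected polynomial time a symmetrically distributed $\chi\in[-1,1]^N$ with the following properties. It is orthogonal to both conserved vectors, at least $N/4$ of its coordinates equal $-1$, and $\mathbb Ee^{\langle\theta,\chi\rangle}\le e^{32\|\theta\|_2^2}$ for all $\theta$. For each signal $f$ and each $h$-region $S$,*
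$$\Big|\sum_{i\in S}f_i\chi_i\Big|\lesssim N\rho_h(s,N).$$

*Proof:* Put $B=\min(s^h,N)$, $\omega=\ln(es^h/B)$ and $\ell=\ln(eN/B)$. Then
$$N\rho_h(s,N)=\sqrt{B\omega}\;\ell^{\alpha}.\tag{4}$$
For integers $r\ge0$ with $2^r\le N$, put $u_r=N/2^r$ and $\kappa_r=(1+\log_2u_r)^{h-1}$.

*Step 1: decomposing a region.* Sort the points by each feature in both directions, breaking ties arbitrarily. Every $h$-region $S$ is an intersection of $h$ prefixes of these $2s$ orders, where full prefixes are allowed. Fix the $h$ orders, and let $p_1,\dots,p_h$ be the prefix lengths.

In an order, a *cell of level $j$* is a set of positions $\{c2^j+1,\dots,(c+1)2^j\}\subseteq[N]$, with $c$ an integer. A prefix is a disjoint union of cells, largest first, with one cell for each nonzero binary digit of its length.

A *box* is an intersection of one cell from each of the first $h-1$ orders. Its *type* is the tuple of levels. For $h=1$ the only box is the whole set. Distinct boxes of one type are disjoint. A box with at least $2^r$ points has all its levels in $[r,\log_2N]$, which leaves at most $\kappa_r$ types.

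Sort each box by the $h$-th order and cut it into consecutive groups of $2^r$ points, discarding any remainder. Call these groups *$r$-blocks*.

The intersection of the first $h-1$ prefixes is partitioned into boxes, at most one of each type. The region $S$ meets each of them in an initial segment. Let $S_r$ be the union of those $r$-blocks of these boxes that lie inside $S$. Then $S=S_0\supseteq S_1\supseteq\cdots$, and $S_r=\emptyset$ once $2^r>N$. Each box contributes at most one $r$-block to $S_r\setminus S_{r+1}$, so
$$|S_r\setminus S_{r+1}|\le\kappa_r2^r.\tag{5}$$

Next we count the sets $S_r\setminus S_{r+1}$. The boxes in the partition with all levels at least $r$ are determined by $\lfloor p_1/2^r\rfloor,\dots,\lfloor p_{h-1}/2^r\rfloor$. This gives at most $(2u_r)^{h-1}$ choices. Given these boxes, $S_r$ grows with $p_h$ and its size is a multiple of $2^r$, so it takes at most $2u_r$ values. It also determines $S_{r+1}$. Including the choice of orders, there are at most $(4su_r)^h$ sets $S_r\setminus S_{r+1}$.

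*Step 2: the constraints.* Let $r_*$ be the least $r\ge0$ such that $2^r>N$ or $2^r\ge256(2s)^h\kappa_r$. Then $r_*\ge1$ and $2^{r_*}\ge B$. Apply Lemma A.1 to the following vectors.

- The all-ones vector and the two conserved vectors, with $\lambda=0$. They contribute $3\le N/64$ to $\sum e^{-\lambda^2}$.
- Each signal restricted to each $r_*$-block, with $\lambda=0$. If there are any such blocks, their number is at most $(2s)^h\kappa_{r_*}N/2^{r_*}\le N/256$. They contribute at most $N/128$.
- For each $r<r_*$, each signal restricted to each set $S_r\setminus S_{r+1}$, with
$$\lambda_r^2=\max\left\{0,\ \ln\frac{256\cdot2^{r_*-r}(4su_r)^h}N\right\}.$$
They contribute at most $\sum_{r<r_*}2^{r-r_*}N/128\le N/128$.

The total is at most $N/32$, as required. Since $\sum_i\chi_i=0$ and at most $N/4$ coordinates are fractional, the numbers of $+1$ and $-1$ coordinates differ by at most $N/4$. Their sum is at least $3N/4$, so at least $N/4$ coordinates equal $-1$.

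*Step 3: the error.* The set $S_{r_*}$ is a disjoint union of $r_*$-blocks and contributes zero. By Ineq. (5),
$$\Big|\sum_{i\in S}f_i\chi_i\Big|\le8\sum_{r<r_*}\lambda_r\sqrt{\kappa_r2^r}.$$
Write $r=r_*-k$ with $k\ge1$. From $2^r\ge2^{-k}B$ we get $u_r\le2^kN/B$, and hence $\kappa_r\lesssim(k\ell)^{h-1}$. Also
$$\frac{(su_r)^h}N=\frac{s^h}{2^r}u_r^{h-1}\le2^{hk}\,\frac{s^h}B\Big(\frac NB\Big)^{h-1},$$
so $\lambda_r^2\lesssim k\,\omega\,\ell^{\min(1,h-1)}$. Minimality of $r_*$ gives
$$2^{r_*-1}\le\min\{N,\ 256(2s)^h\kappa_{r_*-1}\}\lesssim B\ell^{h-1},$$
so $2^r\lesssim2^{-k}B\ell^{h-1}$. Since $2(h-1)+\min(1,h-1)=2\alpha$, we obtain
$$\lambda_r^2\kappa_r2^r\lesssim k^h2^{-k}B\omega\,\ell^{2\alpha}.$$
Taking square roots, summing over $k$ and using Eq. (4) proves the lemma. $\square$

### A.3 Analysis of Algorithm 1

*Invariants.* Weights stay nonnegative, and removed indices have weight zero. The conserved vectors ensure that $w([n])=n$ and that the total mass stays equal to $\sum_{i\notin A}\mu_i\le2n$.

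At least $|I|-N+1\ge N$ members of $I$ have mass at least the largest mass in $J$. Therefore
$$w_i\mu_i\le2n/N\qquad(i\in J).\tag{6}$$
Since $\mu_i\ge\max(1,|g_i|/M)$, both signals lie in $[-1,1]^J$. Also $N>m/2\ge200$, so Lemma A.2 applies. Each $\chi$ has conditional mean zero, so $\mathbb Ew_i=1$.

Let $n_k>m$ and $N_k=\lceil n_k/2\rceil$ be the values of $|I|$ and $N$ in round $k$. They are deterministic, and $n_{k+1}\le\frac78n_k$. Hence there are $O(\ln n)$ rounds, and $\sum_k1/N_k\le16/m$.

*Part (i).* By Eq. (4), $N\rho_h(s,N)$ is nondecreasing in $N$. In round $k$, the weight of any $h$-region therefore changes by
$$\lesssim\frac{2n}{N_k}\,N_k\rho_h(s,N_k)\le4n\rho_h(s,n_k).$$
Its weighted gradient sum changes by at most $M$ times the same bound. For $u\ge1$, Eq. (4) also gives
$$\rho_h(s,um)\le u^{-1/2}(1+\ln u)^\alpha\rho_h(s,m)\lesssim u^{-1/4}\rho_h(s,m).$$
The sum over rounds is thus geometric. For a suitable $C_h$, all $h$-regions satisfy
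$$|w(S)-|S||\le C_hn\rho_h(s,m),\qquad|G_w(S)-G(S)|\le n\eta.\tag{7}$$

For a child $S$ of an $h$-split,
$$\frac{|G_w(S)^2-G(S)^2|}{n|S|}\le2\frac{|G(S)|}{|S|}\eta+\frac n{|S|}\eta^2.$$
Adding the two children gives Ineq. (2).

For Ineq. (3), let $g_*=\max_i|g_i|$, so that $M\le g_*$. For any nonnegative weights, including the case $w(S)=0$,
$$\frac{G_w(S)^2}{w(S)}=\max_{|c|\le g_*}\left(2c\,G_w(S)-c^2w(S)\right).$$
Compare this with the same identity for unit weights. By Ineq. (7), the two maxima differ by at most $3C_hn\rho_h(s,m)g_*^2$. Adding the children and dividing by $w([n])=n$ gives Ineq. (3).

*Part (ii).* We may assume $M>0$. All sums below are over $i\notin A$. Put $\beta_k=64n/N_k$ and $\beta=1024n/m$, so that $\sum_k\beta_k\le\beta$. Let $w$ and $w'$ be the weights before and after round $k$. Lemma A.2 and Ineq. (6) give, for deterministic $\theta_i$,
$$\mathbb E\Big[\exp\sum_i\theta_iw_i'\ \Big|\ \text{past}\Big]\le\exp\Big(\sum_i\theta_iw_i+32\sum_{i\in J}\theta_i^2w_i^2\Big)\le\exp\sum_i\Big(\theta_i+\frac{\beta_k\theta_i^2}{\mu_i}\Big)w_i.$$

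Suppose $|\theta_i|\le\mu_i/(4\beta)$, and apply this inequality from the last round back to the first. By induction, the $i$-th coefficient stays in
$$[\theta_i,\ \theta_i+4\beta\theta_i^2/\mu_i]\subseteq[-2|\theta_i|,\ 2|\theta_i|],$$
because round $k$ then adds at most $4\beta_k\theta_i^2/\mu_i$. The final weights thus satisfy
$$\mathbb E\exp\sum_i\theta_i(w_i-1)\le\exp\Big(4\beta\sum_i\frac{\theta_i^2}{\mu_i}\Big).$$

Take $\theta_i=\tau g_i\mathbf 1[i\in S]$ with $|\tau|\le1/(4\beta M)$. Since $g_i^2/\mu_i\le\min(g_i^2,M|g_i|)$, the right side is at most $e^{4\beta\tau^2\sigma_S^2}$. Chernoff's bound gives, with probability at least $1-\delta$,
$$|G_w(S)-G(S)|\le4\sigma_S\sqrt{\beta\ln(2/\delta)}+8\beta M\ln(2/\delta).\qquad\square$$

*The faster variant in comment (4).* Draw $N_0=\lceil m^2\ln(2sn/\delta)\rceil$ independent indices outside $A$, with probabilities $\pi_i$ proportional to $\mu_i$. Starting from zero, add $1/(N_0\pi_i)$ to $w_i$ for each draw of $i$. This preserves the total mass, and $G_w(S)$ is unbiased.

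Each draw contributes at most $2nM/N_0$ in absolute value to $G_w(S)$. There are at most $(2s(n+1))^h$ regions. By Hoeffding's inequality, with probability $1-\delta$ all their gradient sums have error $\lesssim nM/m\le nM\rho_h(s,m)$.

Now run the loop of Algorithm 1 from these weights, with $I$ the set of drawn indices. The bound on the change in gradient sums used only the bound on total mass. So Ineq. (2) holds with a larger $C_h$.

## B Proof of Theorem 4.2

For a real vector $z$, write $z(S)=\sum_{i\in S}z_i$. We construct set systems in which every $z$ has a large sum on some set, relative to $\|z\|_1$. We then embed them in a data set where accurate gains force accurate sums.

### B.1 Many features

The following is a standard estimate of Kashin type.

**Lemma B.1** *For each $q\ge1$ there is a list $\mathcal T$ of at most $200q$ subsets of $[q]$, consisting of a single set if $q=1$, such that for all $z\in\mathbb R^{[q]^h}$,*
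$$\operatorname*{avg}_{T_1,\dots,T_h\in\mathcal T}|z(T_1\times\dots\times T_h)|\ge(4\sqrt q)^{-h}\|z\|_1.$$

*Proof:* It suffices to treat $h=1$, since that inequality can be applied to one coordinate at a time. For $q=1$ take the set $\{1\}$.

Otherwise let $\xi_1,\dots,\xi_Q$ be independent uniform vectors in $\{\pm1\}^q$, with $Q=100q$. Khintchine's inequality gives $\mathbb E|\langle\xi_1,z\rangle|\ge\|z\|_2/\sqrt2$. Symmetrization and contraction give
$$\mathbb E\sup_{\|z\|_2=1}\Big(\mathbb E|\langle\xi_1,z\rangle|-\frac1Q\sum_j|\langle\xi_j,z\rangle|\Big)\le\frac2Q\,\mathbb E\Big\|\sum_j\xi_j\Big\|_2\le\frac15.$$
So for some realization, $\frac1Q\sum_j|\langle\xi_j,z\rangle|\ge\|z\|_2/2$ for all $z$. Let $\mathcal T$ list the sets $\{i:\xi_{ji}=1\}$ and their complements. The average of $|z(T)|$ is then at least $\|z\|_2/4\ge\|z\|_1/(4\sqrt q)$. $\square$

### B.2 Many thresholds

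**Lemma B.2** *For every $p\ge1$ there is a set $Y\subset[0,1]^h$ of $p$ points such that for all $z\in\mathbb R^Y$,*
$$\max_{d\in[0,1]^h}|z(\{y:y\le d\})|\gtrsim\frac{\ln^\alpha(ep)}p\,\|z\|_1,$$
*where $y\le d$ is meant coordinatewise.*

We use four known results. Write $\mathcal N(K,t)$ for the covering number of $K$ by balls of radius $t$.

**(F1)** For $h\ge2$, the Brownian sheet $\mathbb B$ on $[0,1]^h$ satisfies $-\ln\mathbb P(\|\mathbb B\|_\infty\le t)\asymp t^{-2}\ln^{2h-1}(1/t)$ as $t\to0$. See [14] for $h=2$, and [15] or [13, Corollary 1.4] for all $h$.

**(F2)** [18] Suppose a centered Gaussian element $X$ of a separable Banach space has $-\ln\mathbb P(\|X\|\le t)$ of order $t^{-2}\ln^{2\alpha}(1/t)$ as $t\to0$. Then the unit ball $K$ of its Cameron–Martin space has $\ln\mathcal N(K,t)$ of order $t^{-1}\ln^\alpha(1/t)$.

**(F3)** [19] There are absolute constants $c,C>0$ such that every compact operator $\mathcal J$ from a Hilbert space to a Banach space satisfies $\ln\mathcal N(\mathcal J(\text{unit ball}),t)\le C\ln\mathcal N(\mathcal J^*(\text{unit ball}),ct)$ for all $t>0$.

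For the last result, let $F$ be a class of real functions. A finite set is *$t$-shattered* if it carries a level function $\phi$ such that, for each of its subsets, some $f\in F$ is at least $\phi+t$ on that subset and at most $\phi$ on the rest. Let $\mathrm{vc}(F,t)$ be the largest size of such a set. Let $H(F,t)$ be the logarithm of the largest size of a $t$-separated subset of $F$ in $L_2(\nu)$, over all finitely supported probability measures $\nu$.

**(F4)** [17, Theorem 1.3] If $\mathrm{vc}(F,4t)\le\frac12\mathrm{vc}(F,t)$ for all $t>0$, then $H(F,t)\le C\,\mathrm{vc}(F,ct)$ for all $t>0$, with absolute constants $c,C>0$.

*Proof of Lemma B.2:* For $p$ distinct points on the diagonal, each $z_y$ is a difference of two prefix sums. The maximum is then at least $\|z\|_1/(2p)$. This settles the case $h=1$, and also all $p$ bounded in terms of $h$. Assume from now on that $h\ge2$.

Let $F$ be the class of functions $y\mapsto\nu(\{d:d\ge y\})$ on $[0,1]^h$, where $\nu$ ranges over signed measures on $[0,1]^h$ of total variation at most 1.

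Suppose $Y$ is $t$-shattered by $F$. Given $z$, the functions $f_\pm$ realizing the sign pattern of $z$ and its opposite satisfy $\langle f_+-f_-,z\rangle\ge t\|z\|_1$. Since $\langle f,z\rangle=\int z(\{y\le d\})\,\nu(\mathrm dd)$, it follows that
$$\max_d|z(\{y\le d\})|\ge\tfrac t2\|z\|_1.\tag{8}$$

Put $\psi(t)=t^{-1}\ln^\alpha(e+1/t)$. We will show that $\mathrm{vc}(F,t)\gtrsim\psi(t)$ for small $t$. For large $p$ and $t=c_h\ln^\alpha(ep)/p$, with $c_h$ small enough, there is then a $t$-shattered set of size $p$. Ineq. (8) gives the lemma.

*Step 1: an upper bound.* Suppose $N\ge192$ points are $t$-shattered. Apply Lemma A.2 to them with $s=h$ and the all-ones signal. It gives $\chi$ with $\|\chi\|_1\ge N/4$ and $|\chi(\{y\le d\})|\lesssim\ln^\alpha(eN)$ for all $d$. By Ineq. (8), $tN\lesssim\ln^\alpha(eN)$. Since also $\mathrm{vc}(F,t)=0$ for $t>2$, we obtain
$$\mathrm{vc}(F,t)\lesssim\psi(t)\qquad\text{for all }t>0.\tag{9}$$

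*Step 2: entropy.* This step follows the connection in [16]. Define $\mathcal J:L_2([0,1]^h)\to C([0,1]^h)$ by $\mathcal Jf(d)=\int_{y\le d}f(y)\,\mathrm dy$. It maps the unit ball onto the Cameron–Martin ball of the Brownian sheet, and its adjoint maps the unit ball onto $F$.

By (F1)–(F3), for small $t$ the class $F$ has a finite $2t$-separated subset in $L_2([0,1]^h)$ whose size has logarithm $\gtrsim\psi(t)$. By the law of large numbers, this subset is $t$-separated for some empirical measure. Hence $H(F,t)\gtrsim\psi(t)$ for small $t$.

*Step 3: from entropy to shattering.* We enlarge $F$ so that (F4) applies. Put
$$u(t)=\sum_{j\ge0}2^j\,\mathrm{vc}(F,4^jt).$$
This function is finite, integer-valued and nonincreasing, and $u(4t)\le u(t)/2$.

For each $\tau>0$, add to the domain a new disjoint part with $u(\tau)$ points. Add to the class all $\{0,\tau\}$-valued functions on that part. Extend every function, old or new, by zero outside its own part. Call the resulting class $F'$.

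A shattered set cannot meet two parts. Indeed, at each point one of the two shattering requirements forces a nonzero value, and no function is nonzero on two parts. Since $0\in F$, it follows that
$$\mathrm{vc}(F',t)=\max\Big\{\mathrm{vc}(F,t),\ \sup_{\tau\ge t}u(\tau)\Big\}=u(t).$$
By (F4), $H(F,t)\le H(F',t)\le Cu(ct)$. Step 2 therefore gives $u(t)\ge c_1\psi(t)$ for small $t$.

On the other hand, $\psi(4^jt)\le4^{-j}\psi(t)$. By Ineq. (9), for every integer $j_0\ge1$,
$$u(t)\le2^{j_0}\,\mathrm{vc}(F,t)+C_12^{-j_0}\psi(t).$$
Here $c_1$ and $C_1$ depend only on $h$. Choosing $j_0$ with $C_12^{-j_0}\le c_1/2$ gives $\mathrm{vc}(F,t)\gtrsim\psi(t)$. $\square$

### B.3 From sums to gains

**Lemma B.3** *Let $Y$ be finite, let $\mathcal F_1,\dots,\mathcal F_h$ be nonempty finite families of functions $Y\to[0,1]$, and let $0<\zeta\le1$. Suppose that for every $z\in\mathbb R^Y$ there are $f_k\in\mathcal F_k$ and $d_k\in[0,1]$ with*
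$$|z(\{y:f_k(y)\le d_k\text{ for all }k\})|\ge\zeta\|z\|_1.$$
*Let $q$ and $\mathcal T$ be as in Lemma B.1, with $|Y|q^h\ge2m$. Then there is a data set with $|\mathcal T|\sum_k|\mathcal F_k|$ features and gradients in $\{0,1\}$ with the following property. For either estimator, every weighted sample of size at most $m$ has error at least $\zeta(4\sqrt q)^{-h}/160$ on some $h$-split with $n_{\min}\ge n/10$.*

*Proof:* Let $v=|Y|q^h$. Features are indexed by triples $(k,f,T)$ with $k\in[h]$, $f\in\mathcal F_k$ and $T\in\mathcal T$. There are $n=10v$ instances of three kinds.

- There are $v$ *core* instances $(y,i_1,\dots,i_h)\in Y\times[q]^h$, with gradient 1. Feature $(k,f,T)$ equals $f(y)$ if $i_k\in T$, and equals 2 otherwise.
- There are $v$ *left anchors*, with gradient 1 and all features equal to $-1$.
- There are $8v$ *right anchors*, with gradient 0. Their features equal $-1$ for $k<h$ and $3$ for $k=h$.

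A *test node* is the root, or a region defined by requiring, for each $k<h$, that a feature $(k,f_k,T_k)$ be at most some $d_k\in[0,1]$. It contains all anchors. A *test split* divides a test node on a feature $(h,f_h,T_h)$ at a threshold in $[-1,2]$. The left anchors go left and the right anchors go right, so $n_{\min}\ge n/10$.

Fix an estimator and a sample $w$. For $\hat V$, which is invariant under scaling of $w$, normalize so that $w([n])=n$. Let $E/n$ be the largest error over test splits. If $E>v$ the lemma holds, so assume $E\le v$.

*Claim: every test split has $|w(L)-|L||\le4E$.*

Let $l$ and $r$ count the instances with gradient 1 in the two children, and let $l'$ and $r'$ be their total weights. Then $l=|L|\ge v$ and $l+r\le2v$. Let $o'$ be the total weight of the right anchors. We have
$$nV=l+\frac{r^2}{r+8v},\qquad n\tilde V=\frac{l'^2}l+\frac{r'^2}{r+8v},\qquad n\hat V=l'+\frac{r'^2}{r'+o'}.$$

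At the same node, threshold 2 sends all instances with gradient 1 to the left. For either estimator, accuracy on that split gives $|l'+r'-l-r|\le E$. Put $\Delta=|l'-l|$. It follows that $r'\le3v$ and $|r'-r|\le\Delta+E$.

For $\tilde V$, we have $(l'+l)/l\ge1$ and $(r'+r)/(r+8v)\le\frac12$. Hence $E\ge\Delta-\frac12(\Delta+E)$, and $\Delta\le3E$.

For $\hat V$, threshold 2 at the root, together with $w([n])=n$, gives $|o'-8v|\le E$. On the convex set $\{0\le r\le3v,\ o\ge7v\}$, the partial derivatives of $r^2/(r+o)$ in $r$ and $o$ are at most $0.51$ and $0.09$ in absolute value. Hence $\Delta\le E+0.51(\Delta+E)+0.09E$, and $\Delta\le4E$. This proves the claim.

At threshold $-1$, the left child consists of the left anchors alone. At a threshold $d_h\in[0,1]$, it consists of the left anchors and the core set
$$S=\{y:f_k(y)\le d_k\text{ for all }k\}\times T_1\times\dots\times T_h.$$
Let $z=w-1$ on the core. Applying the claim to both splits gives $|z(S)|\le8E$ for every such $S$.

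At least $v-m\ge v/2$ coordinates of $z$ equal $-1$, so $\|z\|_1\ge v/2$. Apply Lemma B.1 for each $y$ and sum over $y$. Some $T_1,\dots,T_h$ then satisfy
$$\sum_y|z(\{y\}\times T_1\times\dots\times T_h)|\ge(4\sqrt q)^{-h}\,\frac v2.$$
Apply the hypothesis to the vector $y\mapsto z(\{y\}\times T_1\times\dots\times T_h)$. This gives $8E\ge\zeta(4\sqrt q)^{-h}v/2$. Dividing by $8n=80v$ finishes the proof. $\square$

### B.4 Choice of parameters

Lemma B.3 gives an error $\gtrsim\zeta q^{-h/2}$. We now choose its ingredients so that at most $s$ features are used. Any remaining features are made constant. Put $X=s/m^{1/h}$.

*Case 1: $X<(1600h)^2$.* Take $q=\max\{1,\lfloor s/(200h)\rfloor\}$ and $p=\lceil2m/q^h\rceil$. Let $Y$ be the set from Lemma B.2, and let $\mathcal F_k$ contain only the $k$-th coordinate function. The number of features is $h|\mathcal T|\le s$; for $q=1$ this uses $s\ge h$.

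We have $q\asymp s$. Since $s^h\lesssim m$ in this case, $p\asymp m/s^h$. The error is therefore
$$\gtrsim\frac{\ln^\alpha(ep)}{p\,q^{h/2}}\asymp\frac{s^{h/2}}m\ln^\alpha(ep).$$
For $m\ge s^h$ this is $\asymp\rho_h(s,m)$. For $m<s^h$ we have $m\asymp s^h$, and both this bound and $\rho_h(s,m)$ are $\asymp m^{-1/2}$.

*Case 2: $X\ge(1600h)^2$.* Here $m<s^h$. Take
$$K=\min\{m,\lfloor\tfrac12\log_2X\rfloor\},\qquad Y=[K],\qquad q=\lceil(2m/K)^{1/h}\rceil\le4(m/K)^{1/h}.$$
For $k<h$, let $\mathcal F_k$ contain only the zero function. Let $\mathcal F_h$ contain all functions $Y\to\{0,1\}$. Selecting the positive or the negative entries of $z$ shows that $\zeta=\frac12$ is admissible.

We have $|Y|q^h\ge2m$, and the number of features is at most
$$200qh\,2^K\le800h\,m^{1/h}\sqrt X\le s.$$
Since $\ln(es^h/m)=1+h\ln X$, the error is
$$\gtrsim q^{-h/2}\gtrsim\sqrt{K/m}\gtrsim\min\left\{1,\sqrt{\frac{\ln(es^h/m)}m}\right\}.$$
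This completes the proof of Theorem 4.2. $\square$
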